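# Federated Causal Bandits with Latent Confounders: Minimax Regret for Every Graph and Sharing Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated combinatorial causal bandits in which agents are clustered differently at each node of a causal graph. Wu et al. introduced this problem for linear models and left open nonlinear mechanisms, soft interventions and latent variables. We treat all three, for finite-valued nodes and arbitrary unobserved confounders. For every fixed graph, we determine the minimax regret up to logarithmic factors, uniformly over the cluster structure, the number of agents and the horizon.

The answer is an explicit function of distances in the confounding graph. It shows that transportability is not the right criterion for useful collaboration. A population can gain a polynomial factor even when no member's best intervention is identifiable from unlimited data on all the others. In this regime the horizon enters with exponents $3/4, 2/3, 5/8,\dots$, each of which is optimal on some graph.

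## 1 INTRODUCTION

In a causal bandit [Lattimore et al., 2016], a learner repeatedly intervenes on a known causal graph to maximize a target $Y$. The combinatorial version [Feng and Chen, 2023] allows interventions on several nodes at once. Wu et al. recently proposed a federated version, FedCCB, in which $M$ agents share only parts of their causal models. Two hospitals may agree on how a drug affects blood pressure and disagree on everything else. For linear models without confounding, Wu et al. state regret bounds in which a cluster $C$ contributes $\sqrt{T|C|}$ over $T$ rounds, up to dimension and logarithmic factors.

Latent confounders threaten this kind of sharing. Suppose that two nodes have an unobserved common cause. An agent may share the first mechanism with many peers and the second with many others. If nobody shares both, then nobody else observes how the two interact. Transportability theory [Bareinboim and Pearl, 2016] therefore suggests pooling only those agents that agree on a whole confounded component. There may be no such agents.

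We show that this prescription is optimal for very long horizons, and can lose a polynomial factor before then. Any one agent can differ greatly from what its peers predict, but most agents cannot do so at once. The extent to which they can depends on the lengths of the confounding paths between their mechanisms.

Our contributions are as follows.

- We define an explicit index $\Phi$ of the graph, the clusters and the horizon. On every fixed graph, the minimax regret is $\tilde\Theta(M+\Phi)$, under hard or soft interventions.
- Our algorithm has regret $\tilde O(N(M+\Phi))$ on $N$-node graphs with bounded districts and in-degrees. The bound does not depend on the number of interventions or the ranges of the confounders. Its main ingredient is a covering bound for causal models with latent variables.
- We evaluate $\Phi$ for populations that contain each combination of $K$ variants of several confounded mechanisms once. Collaboration helps until $T\approx K^{\tau}$, where $\tau$ is the smallest total confounding distance from one of these nodes to the others.

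## 2 PROBLEM FORMULATION

A causal graph is a DAG on a set $\mathcal V$ of $N$ nodes, with a childless target $Y$. Nodes take values in a set $\mathcal X\subset[0,1]$ of size $q<\infty$ that contains $0$ and $1$. Some nodes, including $Y$, are *observed*, and the rest are *hidden*.

There is also a family of subsets $e\subset\mathcal V$, each with an unobserved *confounder* $U_e$. The confounders are independent, with arbitrary ranges and unknown laws. Write $U_{\partial v}=(U_e)_{e\ni v}$. A *mechanism* for $v$ is an arbitrary probability kernel $g_v(x_v\mid x_{Pa(v)},U_{\partial v})$, realized with private randomness.

**Cluster Structure.** Agent $m\in[M]$ has a label $k_v(m)$ at every node $v$. The labels are arbitrary.

**Assumption 2.1** (Shared mechanisms)**.** Agent $m$ uses the mechanism $g_{v,k_v(m)}$ at $v$. The laws of the confounders are common to all agents.

Wu et al. also cluster on subsets of the parents of one node. The counterpart here is to give each subset a hidden node, with its own labels, that carries its partial response.

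**Interventions.** The action set $\mathcal A$ is any family of sets of observed nodes other than $Y$, such as all sets within a budget.

- In the *hard* model, action $S$ sets its nodes to $1$. Let $\mathcal V_S$ consist of $Y$ and the nodes with a directed path to $Y$ that avoids $S$. Actions $S,S'$ are *equivalent* if $\mathcal V_S=\mathcal V_{S'}$.
- In the *soft* model, each $v\in S$ switches to a second unknown mechanism $g'_{v,k_v(m)}$. Let $\mathcal V_S$ consist of $Y$ and all its ancestors. Actions are equivalent if they contain the same ancestors of $Y$.

Equivalent actions have the same reward, so we assume that $\mathcal A$ contains two inequivalent actions.

**The FedCCB Setting.** In each of $T$ rounds, every agent picks an action and sees the observed nodes of a fresh sample from its model. Agents may communicate through a server. They know the graph, including the sets $e$, and the labels. Corollary 4.2 treats unknown labels. With $\mu_m(S)$ the mean of $Y$ for agent $m$ under $S$, the regret is

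$$R(T)=\mathbb E\sum_{t\le T}\sum_{m\le M}\Big(\max_{S\in\mathcal A}\mu_m(S)-\mu_m(S_{m,t})\Big).$$

Let $R^*$ be its minimax value, with the worst case taken over mechanisms and confounder laws.

Join two nodes if they share a confounder or if one is a hidden parent of the other. The resulting components are the *districts*. Let $\kappa$ be the largest size of a district together with its parents. We write $a\lesssim b$ if $a\le C_0\log^{C_0}(3NMT)\,b$ for some $C_0$ depending only on $q$ and $\kappa$.

**The Sharing Index.** The *confounding graph* on a set of nodes joins two of them if they share a confounder. Its components are the *confounded components*. For $S\in\mathcal A$ and $r\in\mathcal V_S$, let $B_j$ be the ball of radius $j$ around $r$ in the confounding graph on $\mathcal V_S$.

For a nonempty $G\subset[M]$, let $c_j(G)$ be the largest number of agents in $G$ that have identical labels on $B_j$. This sequence is nonincreasing. We call its final value $c_\infty(G)$.

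**Definition 2.2.** Let

$$n_{S,r}(G)=\sup_{J\ge1}\Big(\prod_{j=0}^{J-1}T\,c_j(G)\Big)^{1/(J+1)},\qquad \Phi=\max_{S,\,r,\,G}\ \frac{T\,|G|}{\sqrt{n_{S,r}(G)}}.$$

The quantity $n_{S,r}(G)$ acts as an effective sample size. It is a geometric mean of $1$ and the sample sizes of agents that agree on successively larger balls. Since $Tc_\infty(G)\le n_{S,r}(G)\le T|G|$, we have $\sqrt{MT}\le\Phi\le M\sqrt T$.

## 3 METHODOLOGY

The algorithm splits each causal model into local conditional laws. For each local law, it groups the agents by attainable accuracy. It then acts optimistically for the whole population at once.

### 3.1 LOCAL CONTEXTS

Fix a topological order. Given an action $S$ and an observed $v\in\mathcal V_S$, let $D$ consist of $v$ and the earlier nodes of $\mathcal V_S$ in its district. The *context* $z$ at $v$ records $v$, $D$, $S\cap D$, and the values of the observed nodes of $D\cup Pa(D)$ other than $v$. The set $\mathcal Z$ of contexts has size at most $N(3q)^\kappa$.

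A *network function on $D$* is a function of the agent of the form

$$F(m)=\mathbb E\prod_{v\in D}f_{v,k_v(m)}(U_{\partial v}),\qquad 0\le f_{v,k}\le1. \tag{1}$$

The next lemma is a form of the factorization of Tian and Pearl [2002].

**Lemma 3.1** (Local laws)**.** For each context $z$ there are at most $q^\kappa$ network functions $F_{z,x,y}$ on $D$ with the following properties. Put $F_{z,x}=\sum_yF_{z,x,y}$ and $F_z=\sum_{x\in\mathcal X}F_{z,x}$.

(a) Given the earlier observed nodes of $\mathcal V_S$, if the context is $z$, then $v$ has law $P_z(m)=(F_{z,x}(m)/F_z(m))_x$.

(b) The probability $\pi_{m,S}(z)$ that agent $m$ sees $z$ under $S$ satisfies $\pi_{m,S}(z)\le F_z(m)\le1$.

If $F_z(m)=0$, we define $P_z(m)$ arbitrarily.

### 3.2 AGENT GROUPING

Fix the set $D$ of a context. Discard confounders that miss $D$, and merge those that meet $D$ in the same set. This leaves $s<2^\kappa$ confounders.

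For $r\in D$, let $B^D_j(r)$ be the ball of radius $j$ in the confounding graph on $D$. An *$(r,j)$-cell* is a maximal set of agents with identical labels on this ball. Let $\partial(r,j)$ be the confounders that meet both the ball and the rest of $D$. For $\ell\in\mathbb Z_{\ge0}^s$, put $|\ell|=\sum_e\ell_e$ and

$$b_j(r,\ell)=\prod_{e\in\partial(r,j)}2^{\ell_e}.$$

**Algorithm 1** Agent Grouping

1. For each $w=1,2,4,\dots,2^{\lceil\log_2M\rceil}$, perform steps 2 and 3.
2. For each $r\in D$ and each $\ell$ with $2^{|\ell|}\le wT$, choose an inclusion-maximal $E_{w,r,\ell}\subset[M]$ that has at most $w\,b_j(r,\ell)$ agents in every $(r,j)$-cell, for every $j\ge0$.
3. Let $G_w$ consist of the agents of $\bigcup_{r,\ell}E_{w,r,\ell}$ that belong to no earlier group.

At the last value of $w$ the constraints are vacuous, so the nonempty groups partition $[M]$. Agents in one group need not have similar models. The next lemma is the main step of the upper bound.

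**Lemma 3.2** (Covering)**.** Each group $G$ has a finite set $\mathcal N_G\subset[0,1]^G$, determined by the graph, $\mathcal A$, the labels and $T$, such that every network function $F$ on $D$ satisfies

$$\log|\mathcal N_G|+T\min_{\tilde F\in\mathcal N_G}\sum_{m\in G}\Big(\sqrt{F(m)}-\sqrt{\tilde F(m)}\Big)^2\ \lesssim\ \frac{\Phi^2}{T|G|}.$$

### 3.3 COLLABORATIVE LEARNING PHASE

**Confidence Sets.** Fix a context $z$ and one of its groups $G$. A *candidate* $p$ is obtained by choosing some $\tilde F_{x,y}\in\mathcal N_G$ for each pair $(x,y)$ and normalizing $(\sum_y\tilde F_{x,y}(m))_x$ to a law $p(m)$. We use the uniform law if this vector is zero.

The loss $L(p)$ is the sum of $\|\mathbf 1_x-p(m)\|^2$ over past visits to $z$ by agents $m\in G$. Here $\mathbf 1_x$ is the indicator vector of the outcome, and the norm is Euclidean. Put

$$\beta_G=C_1\log^{C_1}(3NMT)\,\frac{\Phi^2}{T|G|},$$

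with $C_1$ large enough in terms of $q$ and $\kappa$. The confidence set consists of the candidates whose loss is within $10\beta_G$ of the minimum.

**Lemma 3.3** (Confidence sets)**.** For each pair $(z,G)$ there is a nonrandom candidate $p^\circ$ with

$$T\sum_{m\in G}F_z(m)\|p^\circ(m)-P_z(m)\|^2\le\beta_G. \tag{2}$$

With probability at least $1-1/(MT)$, for all pairs and all rounds, the confidence set contains $p^\circ$ and each of its members $p$ satisfies

$$\sum_{m\in G}n_m(z)\|p(m)-P_z(m)\|^2\le40\beta_G, \tag{3}$$

where $n_m(z)$ counts the visits of $m$ to $z$ so far.

**Arm Selection.** One candidate for every pair $(z,G)$ gives a table $p=(p_z(m))$. Sampling the observed nodes of $\mathcal V_S$ in order from this table defines a mean reward $\mu^p_m(S)$.

**Algorithm 2** Joint Optimism

1. The server picks a member of each confidence set, and actions $S_1,\dots,S_M$, to maximize $\sum_m\mu_m^p(S_m)$.
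2. The agents repeat these actions until the end of a round in which some count $n_m(z)$ reaches a power of two.
3. The agents upload their outcome counts. The server updates the confidence sets and returns to step 1.

## 4 THEORETICAL RESULTS

**Theorem 4.1** (Regret and communication)**.** For every graph, action set, labeling and horizon, under hard or soft interventions, Algorithm 2 satisfies

$$R(T)\lesssim N\,(M+\Phi).$$

It synchronizes at most $M|\mathcal Z|(1+\log_2T)$ times.

Wu et al. find clusters by intervening on parents. That idea still works under confounding.

**Corollary 4.2** (Unknown clusters)**.** Consider hard interventions. Suppose that every node $v$ with several labels is observed, and that some action contains $Pa(v)$ but not $v$. Suppose that, under this action, different labels give laws of $v$ at $\ell_\infty$ distance at least $\gamma$, with $\gamma$ known. Then $R(T)\lesssim N(M/\gamma^2+\Phi)$ is attainable without knowing the labels.

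To compare with rates of the usual form, let

$$\Phi_0=\max_{S,D}\sum_{C}\sqrt{T|C|}.$$

Here $D$ ranges over the confounded components of $\mathcal V_S$, and $C$ over the classes of agents with identical labels on $D$.

**Proposition 4.3.** We always have $\Phi\le\Phi_0$. If there are no confounders, or if $T\ge M^{\kappa-1}$, then $\Phi\ge\Phi_0/(\sqrt2(1+\log_2M))$.

**Comparison to Prior Methods.** Without confounders, $\Phi_0$ has the form $\sum_k\sqrt{T|C_k|}$ of Wu et al. That dependence on the clusters therefore survives nonlinearity and hidden partial responses. With confounders, $\Phi_0$ corresponds to pooling the agents that agree on a whole component. Clustering on the entire model, as in Gentile et al. [2014] and Blaser et al. [2024], can only make the pools smaller. Section 5 gives cases where both approaches reduce to independent learning, at rate $M\sqrt T$, while $M+\Phi$ is polynomially smaller.

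### 4.1 LOWER BOUND FOR EVERY GRAPH

**Theorem 4.4** (Lower bound)**.** Let $q\ge3$. For every graph, action set, labeling and horizon, under hard or soft interventions,

$$R^*\ge c\Big(M+\frac{\Phi}{(1+\log_2M)^{\kappa}}\Big),$$

where $c>0$ depends only on $\kappa$. This holds even with unlimited communication and with the hidden nodes revealed.

**Remark 4.5.** Together, Theorems 4.1 and 4.4 give $R^*=\tilde\Theta(M+\Phi)$ on every fixed graph. The term $M$ is the cost of the first round. The index does not depend on which finite-valued nodes are hidden. It depends on the confounders only through which pairs of nodes share one.

**Proposition 4.6** (No transportability)**.** Let $q\ge3$. Suppose that no other agent has the labels of agent $m$ on some confounded component of some $\mathcal V_S$. Then there are two instances in which $m$ has disjoint sets of optimal actions, while every other agent has the same feedback law under every action.

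## 5 EXAMPLES

Let $Y$ have parents $X_0,v_1,\dots,v_L$, let $\mathcal A=\{\emptyset,\{X_0\}\}$, and let $q\ge3$. Confounders act only among the $v_i$. Each $v_i$ has $K\ge2$ labels, and the other nodes have one. There are $M=K^L$ agents, one for each combination. Let $d$ be distance in the confounding graph, and put $\tau_J(r)=\sum_i\min\{d(r,v_i),J\}$.

**Proposition 5.1.** For this population,

$$\Phi=M\sqrt T\ \max_{r\in\{v_1,\dots,v_L\}}\ \inf_{J\ge1}\Big(\frac{T}{K^{\tau_J(r)}}\Big)^{1/(2J+2)}.$$

Suppose that the confounding graph on the $v_i$ is connected. Then Proposition 4.6 applies to every agent, and $\Phi_0=M\sqrt T$. Nevertheless, $\Phi<M\sqrt T$ exactly when $T<K^\tau$, where $\tau=\min_r\sum_id(r,v_i)$.

For $L=5$, the minimax regret per agent is as follows, up to logarithmic factors.

| Confounding among $v_1,\dots,v_5$ | $R^*/M$ |
|---|---|
| None | $1+\sqrt T/K^2$ |
| A chain $v_1\leftrightarrow\cdots\leftrightarrow v_5$ | $1+\min\{T^{2/3}/K,\ \sqrt T\}$ |
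| A star, or one common confounder | $1+\min\{T^{3/4}/K,\ \sqrt T\}$ |

**Corollary 5.2.** For a chain on $L=2h+1$ nodes, with $h\ge1$ fixed and $K^{h^2}\le T\le K^{h(h+1)}$,

$$R^*=\tilde\Theta\big(M\,K^{-h/2}\,T^{(h+2)/(2h+2)}\big).$$

## 6 RELATED WORK

**Causal Bandits and Transportability.** Lee and Bareinboim [2018] study causal bandits with confounders. Acharya et al. [2018] learn a single model with bounded confounded components. Zhang and Bareinboim [2017], Bellot et al. [2023] and Park and Lee [2025] use data from other environments to help one target learner. Jalaldoust et al. [2025] bound quantities that are not transportable. It is thus known that data can help without identifying an effect. To our knowledge, the worst-case rate for a population that shares mechanisms had not been determined.

**Federated and Clustered Bandits.** The closest work is that of Wu et al., which supplies the problem. We use none of its theorems. Algorithm 2 combines least-squares confidence sets [Russo and Van Roy, 2013], joint optimism across tasks [Hu et al., 2021] and doubling updates [Jaksch et al., 2010]. Foster and Rakhlin [2020] relate entropy exponents to regret exponents in contextual bandits.

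**Complexity of Latent-Variable Models.** Rosset et al. [2018] bound the ranges that confounders need for an exact representation. With one confounder, (1) is a mixture of bounded rank-one tensors. The fourth-root estimation rate behind our exponent $3/4$ is known for such classes [Srebro and Shraibman, 2005, Ghadermarzy et al., 2019]. Those results do not distinguish between confounding graphs.

Our covering proof uses Maurey's sampling argument [Pisier, 1981] in the multi-index form of Haji-Ali et al. [2016]. It counts tensor networks by sign patterns, as do Khavari and Rabusseau [2021]. The lower bound uses the majority random access code [Ambainis et al., 2008]. It also uses random binning along shortest paths, an idea from networked source coding [Cristescu et al., 2005].

## 7 CONCLUSION AND LIMITATIONS

Distances in the confounding graph determine the value of sharing causal mechanisms, at every horizon. Several limitations remain. Our bounds differ by a factor $N$ and by logarithmic factors whose exponents depend on $\kappa$. Nodes are finite-valued and sharing is exact, so our model does not contain the continuous linear one. The lower bound needs three values per node. We do not claim that the algorithm is computationally efficient, or that its communication and clustering costs are optimal.

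## References

J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

A. Ambainis, D. Leung, L. Mančinska, and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

E. Bareinboim and J. Pearl. Causal inference and the data-fusion problem. *PNAS*, 2016.

A. Bellot, A. Malek, and S. Chiappa. Transportability for bandits with data from different environments. *NeurIPS*, 2023.

E. Blaser, C. Li, and H. Wang. Federated linear contextual bandits with heterogeneous clients. *AISTATS*, 2024.

R. Cristescu, B. Beferull-Lozano, and M. Vetterli. Networked Slepian–Wolf: theory, algorithms, and scaling laws. *IEEE Trans. Inf. Theory*, 2005.

S. Feng and W. Chen. Combinatorial causal bandits. *AAAI*, 2023.

D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

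C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. *ICML*, 2014.

N. Ghadermarzy, Y. Plan, and Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. *Information and Inference*, 2019.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 2016.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

K. Jalaldoust, A. Bellot, and E. Bareinboim. Partial transportability for domain generalization. arXiv:2503.23605, 2025.

B. Khavari and G. Rabusseau. Lower and upper bounds on the pseudo-dimension of tensor network models. *NeurIPS*, 2021.

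F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.

S. Lee and E. Bareinboim. Structural causal bandits: where to intervene? *NeurIPS*, 2018.

M. W. Park and S. Lee. On transportability for structural causal bandits. arXiv:2511.17953, 2025.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

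Z. Wu, W. Chen, Z. Xu, and F. Kong. Federated combinatorial causal bandits with heterogeneous causal influences.

J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: a causal approach. *IJCAI*, 2017.

# APPENDIX

- Appendix A collects technical lemmas.
- Appendices B, C and D prove Lemmas 3.1, 3.2 and 3.3.
- Appendix E proves the upper bounds.
- Appendix F proves the lower bound.
- Appendix G evaluates the sharing index.

## A TECHNICAL LEMMAS

**Lemma A.1** (Warren [1968]; Goldberg and Jerrum [1995])**.** If $n\ge P\ge1$, then $n$ real polynomials of degree at most $\kappa$ in $P$ variables take at most $(8\mathrm e\kappa n/P)^P$ sign vectors in $\{-,0,+\}^n$.

There are never more than $3^n$ sign vectors, so the bound $(22\kappa n)^P$ holds for all $n,P\ge1$.

**Lemma A.2** (Majority)**.** Let $R$ be odd and let $\xi$ be uniform on $\{\pm1\}^R$. For fixed $\sigma\in\{\pm1\}^R$ and $x\in[R]$,

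$$\mathbb E\big[\xi(x)\operatorname{sgn}\langle\xi,\sigma\rangle\big]=\rho_R\,\sigma(x),\qquad\text{where }\rho_R\ge(3R)^{-1/2}.$$

*Proof.* Let $Q=\sum_y\xi(y)$. Changing signs coordinatewise and using symmetry gives the identity with $\rho_R=\mathbb E|Q|/R$. By Hölder's inequality, $\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}(\mathbb EQ^4)^{-1/2}\ge\sqrt{R/3}$. □

## B PROOF OF LEMMA 3.1

Every hidden parent of a node of $D$ lies in $D$. Hence $z$, a value $x$ of $v$, and values $y$ of the hidden nodes of $D$ together specify all of $D\cup Pa(D)$. Define

$$F_{z,x,y}(m)=\mathbb E\prod_{u\in D}g_{u,k_u(m)}(x_u\mid x_{Pa(u)},U_{\partial u}),$$

using $g'$ for $u\in S\cap D$.

Consider the probability that the observed nodes of $\mathcal V_S$ up to $v$ take given values. It is a product of kernels, integrated over confounders and summed over hidden values. Each confounder and each hidden value occurs in the kernels of one district only. The probability therefore factors over districts. The factor for the district of $v$ is $F_{z,x}(m)$, and no other factor involves $x$. This proves (a).

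For (b), run the nodes of $D$ a second time with the same confounders and private randomness, but read all observed parents from $z$. Then $F_z(m)$ is the probability that this run reproduces $z$ on the observed nodes of $D\setminus\{v\}$. If the actual context is $z$, the two runs agree on $D$ by induction along the order. So this event occurs whenever $z$ is seen. □

## C PROOF OF LEMMA 3.2

**Step 1: group sizes.** The nodes of $D$ that share one confounder are pairwise adjacent. Their distances from $r$ thus differ by at most one. Hence the sets $\partial(r,j)$, $j\ge0$, are disjoint, and

$$\prod_{j\ge0}b_j(r,\ell)\le2^{|\ell|}. \tag{4}$$

Choose $S\in\mathcal A$ with $D\subset\mathcal V_S$, and let $E=E_{w,r,\ell}$. Since $B_j^D(r)\subset B_j$, we have $c_j(E)\le w\,b_j(r,\ell)$. By (4), $\prod_{j<J}Tc_j(E)\le(wT)^{J+1}$ for all $J$. So $n_{S,r}(E)\le wT$, and the definition of $\Phi$ gives

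$$|E_{w,r,\ell}|\le\Phi\sqrt{w/T}. \tag{5}$$

Fix $G=G_w$ and put $W=\Phi/\sqrt{wT}$. There are $\lesssim1$ pairs $(r,\ell)$, so (5) yields

$$|G|/w\lesssim W\lesssim\Phi^2/(T|G|).$$

Also $W\ge1/\sqrt2$, because $w\le2M$. It suffices to bound the left side of the lemma by $\lesssim W$.

For real $a$, let $[a]$ be $a$ clipped to $[0,1]$ and then rounded down to a multiple of $1/(MT)$. The rounding changes a square root by at most $(MT)^{-1/2}$, so it contributes $O(1)$ to the left side. If $w=1$, take $\mathcal N_G$ to be the full grid, for which $\log|\mathcal N_G|\lesssim|G|\lesssim W$. From now on let $w\ge2$.

**Step 2: sampling the confounders.** Draw an independent i.i.d. sequence from the law of each confounder. Let $\hat P_{e,i}$ be the empirical measure of the first $2^i$ samples of $U_e$. Put $\Delta_{e,0}=\hat P_{e,0}$ and $\Delta_{e,i}=\hat P_{e,i}-\hat P_{e,i-1}$.

For $i\ge1$, the measure $\Delta_{e,i}$ has $2^i$ weights $\pm2^{-i}$ that sum to zero. Hence, for every bounded $\phi$ and every $i\ge0$,

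$$\mathbb E\Big(\int\phi\,d\Delta_{e,i}\Big)^2\le2^{-i}\,\mathbb E\,\phi(U_e)^2.$$

Let $\phi_m\in[0,1]$ be the product inside (1), and let $F_\ell(m)=\int\phi_m\,d\bigotimes_e\Delta_{e,\ell_e}$. Applying the last inequality to one confounder at a time gives

$$\mathbb EF_\ell(m)^2\le2^{-|\ell|}\,\mathbb E\phi_m^2\le2^{-|\ell|}F(m).$$

The sum of $F_\ell(m)$ over $\ell\in\{0,\dots,i\}^s$ equals $\int\phi_m\,d\bigotimes_e\hat P_{e,i}$. This has mean $F(m)$ and variance at most $s2^{-i}$. So $F(m)=\sum_\ell F_\ell(m)$ in $L^2$.

Let $\hat F$ be the sum of the $F_\ell$ with $2^{|\ell|}\le wT/2$. By Minkowski's inequality,

$$\mathbb E(F(m)-\hat F(m))^2\le F(m)\Big(\sum_{2^{|\ell|}>wT/2}2^{-|\ell|/2}\Big)^2\lesssim\frac{F(m)}{wT}.$$

Clipping does not increase this error. For $a>0$ and $b\ge0$, we have $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. If $F(m)=0$, then $\hat F(m)=0$ almost surely. Therefore some realization of the samples satisfies

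$$T\sum_{m\in G}\Big(\sqrt{F(m)}-\sqrt{[\hat F(m)]}\Big)^2\lesssim\frac{|G|}{w}+1\lesssim W. \tag{6}$$

**Step 3: sparse tables.** Fix $\ell$ with $2^{|\ell|}\le wT/2$. Absorb the weights of each $\Delta_{e,\ell_e}$ into one node of $e\cap D$. This gives real tables $A_v$ with

$$F_\ell(m)=\sum_{i\in\prod_e[2^{\ell_e}]}\ \prod_{v\in D}A_v\big(k_v(m),i_{\partial v}\big). \tag{7}$$

We claim that the same function on $G$ has such a representation with at most $\sqrt2W$ nonzero entries in each table.

Fix $r$, and fix arbitrary real tables at the other nodes. Then (7) is a linear function of $A_r$, whose matrix has one row per agent. Split the product into nodes inside and outside $B_j^D(r)$:

$$F_\ell(m)=\sum_{i_{\partial(r,j)}}\mathrm{In}\big(m,i_{\partial(r,j)}\big)\,\mathrm{Out}\big(m,i_{\partial(r,j)}\big).$$

The first factor is a linear form in $A_r$, and it is the same for all agents of an $(r,j)$-cell. The second does not involve $A_r$. So the rows of one such cell span at most $b_j(r,\ell)$ dimensions.

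The group $G$ is disjoint from $E=E_{w/2,r,\ell}$. By maximality of $E$, every agent of $G$ lies in a *full* cell, meaning an $(r,j)$-cell with exactly $(w/2)b_j(r,\ell)$ agents of $E$. Any two cells with the same $r$ are nested or disjoint. The inclusion-maximal full cells are therefore disjoint, and they cover $G$. Summing over them and using (5), the rows of $G$ have rank at most

$$\frac{|E|}{w/2}\le\sqrt2\,W.$$

We can thus replace $A_r$ by a table supported on a column basis of these rows, without changing (7) on $G$. Doing this for each $r$ in turn proves the claim.

**Step 4: counting.** Consider all sums, over $2^{|\ell|}\le wT/2$, of expressions (7) with such sparse tables. Let $\mathcal N_G$ be the set of their images on $G$ under $[\cdot]$. By Step 3, it contains the function in (6).

There are $\lesssim1$ tables, each with at most $2M^2T$ entries. The logarithm of the number of choices of supports is therefore $\lesssim W$. Given the supports, each $\hat F(m)$ is a polynomial of degree at most $\kappa$ in $\lesssim W$ variables. The vector $([\hat F(m)])_{m\in G}$ is determined by the signs of the polynomials $\hat F(m)-i/(MT)$, for $m\in G$ and $i\in[MT]$. Lemma A.1 now gives $\log|\mathcal N_G|\lesssim W$. □

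## D PROOF OF LEMMA 3.3

Approximate each $F_{z,x,y}$ by Lemma 3.2, and let $p^\circ$ be the resulting candidate. We use three elementary inequalities:

- $\|p-p'\|\le2\|\sqrt p-\sqrt{p'}\|$ for laws $p,p'$.
- $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ for nonzero vectors.
- $(\sqrt{\sum a_y}-\sqrt{\sum b_y})^2\le\sum(\sqrt{a_y}-\sqrt{b_y})^2$ for nonnegative numbers.

Together they give

$$F_z(m)\|p^\circ(m)-P_z(m)\|^2\le16\sum_{x,y}\Big(\sqrt{F_{z,x,y}(m)}-\sqrt{\tilde F_{x,y}(m)}\Big)^2.$$

This is also immediate when either normalizing sum is zero. Hence (2) holds for large $C_1$.

Let $\mathcal P$ be the set of candidates, and let $\delta=1/(|\mathcal Z|M^2T)$. Since $\Phi^2\ge MT$, a large $C_1$ also ensures $\beta_G\ge\log(3|\mathcal P|/\delta)$.

Let $\mathrm{Err}(p)$ be the left side of (3). Order observations by round, then agent, then node, using only the observed nodes of $\mathcal V_S$. We have

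$$L(p)-L(P_z)=\mathrm{Err}(p)-\sum_{\text{visits}}2\big\langle\mathbf 1_x-P_z(m),\,p(m)-P_z(m)\big\rangle.$$

By Lemma 3.1(a), the summands are martingale differences. Each ranges over an interval of length at most $2\sqrt2\|p(m)-P_z(m)\|$. Apply Hoeffding's lemma with parameters $\pm1/2$, followed by Ville's inequality. Except with probability $2|\mathcal P|\exp(-\beta_G)$, at all times and for all candidates,

$$\tfrac12\mathrm{Err}(p)-2\beta_G\le L(p)-L(P_z)\le\tfrac32\mathrm{Err}(p)+2\beta_G. \tag{8}$$

In each round, agent $m$ adds to $\mathrm{Err}(p^\circ)$ an amount $a\in[0,2]$. By Lemma 3.1(b), its conditional mean is at most $F_z(m)\|p^\circ(m)-P_z(m)\|^2$. Since $\exp(a/2)\le1+a$, inequality (2) gives $\mathbb E\exp(\mathrm{Err}(p^\circ)/2)\le\exp(\beta_G)$ at time $T$. Thus $\mathrm{Err}(p^\circ)\le4\beta_G$ throughout, except with probability $\exp(-\beta_G)$.

On these events, $L(p^\circ)\le L(P_z)+8\beta_G$ and $\min_{\mathcal P}L\ge L(P_z)-2\beta_G$. So $p^\circ$ is in the confidence set. Every member has $L(p)\le L(P_z)+18\beta_G$, and (8) gives (3). A union bound over at most $|\mathcal Z|M$ pairs finishes the proof. □

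## E PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

**Theorem 4.1.** Couple the true model with a table $p$, node by node, until they first disagree. This gives

$$|\mu^p_m(S)-\mu_m(S)|\le\sqrt q\sum_z\pi_{m,S}(z)\|p_z(m)-P_z(m)\|. \tag{9}$$

Let $p_t$ be the table used in round $t$, and let $S_m^*$ be optimal for $m$. Let $\mathcal E_t$ be the event that the conclusions of Lemma 3.3 hold for the confidence sets in use. It is determined before round $t$. Its failures contribute at most $1$ to $R(T)$ in total.

On $\mathcal E_t$, optimism bounds the regret of the round by

$$\sum_m(\mu_m-\mu_m^{p^\circ})(S_m^*)+\sum_m(\mu_m^{p_t}-\mu_m)(S_{m,t}).$$

Apply (9) to both sums, and consider one pair $(z,G)$, omitting the factor $\sqrt q$. By Lemma 3.1(b), Cauchy–Schwarz and (2), the first sum contributes at most $\sqrt{T|G|\beta_G}$ over all rounds.

Let $I_{m,t}$ indicate that $m$ sees $z$ in round $t$. The second sum contributes at most

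$$\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\sum_{m\in G}I_{m,t}\|p_{t,z}(m)-P_z(m)\|.$$

First visits account for at most $\sqrt2|G|$. Let $\bar n_{m,t}$ be the count of $m$ at the last synchronization. At its $i$-th visit, with $i\ge2$, we have $\bar n_{m,t}\ge i/2$. By (3) and two applications of Cauchy–Schwarz, these later visits account for at most

$$\sum_t\Big(40\beta_G\sum_{m\in G:\ \bar n_{m,t}\ge1}\frac{I_{m,t}}{\bar n_{m,t}}\Big)^{1/2}\le\sqrt{80\,T|G|\beta_G\ln T}.$$

Now $\sqrt{T|G|\beta_G}\lesssim\Phi$. Each context has at most $2+\log_2M$ groups, whose sizes sum to $M$. Summing over $\mathcal Z$ proves the regret bound. Each count reaches a power of two at most $1+\log_2T$ times, which proves the communication bound. □

**Corollary 4.2.** Under the stated action, the law of $v$ depends only on its label, by Assumption 2.1. Let every agent play each of these actions $\lceil32\gamma^{-2}\log(2qNM^2T)\rceil$ times. By Hoeffding's inequality, all empirical frequencies are within $\gamma/8$ of their means, except with probability $1/(MT)$. Two agents then share a label exactly when their frequencies are within $\gamma/2$ in $\ell_\infty$. This phase costs $\lesssim NM/\gamma^2$. Run Algorithm 2 on the remaining rounds. □

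## F PROOFS OF THEOREM 4.4 AND PROPOSITION 4.6

Fix $S\in\mathcal A$ and $r\in\mathcal V_S$. List the confounded component of $r$ in $\mathcal V_S$ as $v_0=r,v_1,\dots,v_h$, in nondecreasing order of the distance $d_i$ from $r$. Note that $h<\kappa$.

A *hash* consists of odd integers $R_1,\dots,R_h$ and maps $\psi_i$ from the labels at $v_i$ to $[R_i]$. It defines the *signature* of each agent and an *amplitude*:

$$\alpha(m)=\big(k_r(m),\psi_1(k_{v_1}(m)),\dots,\psi_h(k_{v_h}(m))\big),\qquad\epsilon=\prod_{i=1}^h(3R_i)^{-d_i/2}.$$

**Lemma F.1.** For every function $\nu$ from signatures to $[-\epsilon,\epsilon]$, there is an instance with the following properties.

(a) Agent $m$ has mean reward $(1+\nu(\alpha(m)))/2$ under actions equivalent to $S$, and $1/2$ under all other actions.

(b) Under any action, the values of all its nodes can be simulated from one random sign of mean $\nu(\alpha(m))$, by a rule that does not depend on $\nu$.

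*Proof.* We first give each node a sign $Z_v$ that depends only on its label, its confounders and its private randomness. A confounder can carry any number of independent components. Adjacent nodes can therefore share as many independent random objects as needed.

*Relaying the labels.* For each $i\ge1$, fix a shortest path from $v_i$ to $r$ in the confounding graph on $\mathcal V_S$. Put independent uniform vectors $\xi_i^1,\dots,\xi_i^{d_i}\in\{\pm1\}^{R_i}$ on its edges, in order. Node $v_i$ contributes the factor $\xi_i^1(x_i)$, where $x_i=\psi_i(k_{v_i}(m))$. The interior node between edges $j$ and $j+1$ contributes $\operatorname{sgn}\langle\xi_i^j,\xi_i^{j+1}\rangle$.

Write $\zeta_i=\xi_i^{d_i}$. By repeated use of Lemma A.2, the product of these factors has conditional mean $\rho_{R_i}^{d_i-1}\zeta_i(x_i)$ given $\zeta_i$.

*The root.* Node $r$ privately draws an array of signs $\sigma_0(y_1,\dots,y_h)$ with means

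$$\nu(k_r(m),y_1,\dots,y_h)\Big/\prod_i\rho_{R_i}^{d_i}\ \in[-1,1].$$

It collapses the array one coordinate at a time, by

$$\sigma_i(y_{i+1},\dots,y_h)=\operatorname{sgn}\sum_{y}\zeta_i(y)\,\sigma_{i-1}(y,y_{i+1},\dots,y_h),$$

and contributes the single sign $\sigma_h$. Let $Z_v$ be the product of the contributions of $v$, with $Z_v=1$ outside the component.

The array $\sigma_{i-1}$ is independent of $\zeta_i,\dots,\zeta_h$. Integrating out $\zeta_h,\dots,\zeta_1$ in that order with Lemma A.2 gives

$$\mathbb E\prod_vZ_v=\nu(\alpha(m)).$$

*Masking.* For each edge of a spanning tree of the component, multiply the signs at both ends by a shared, independent, uniform sign. The product is unchanged. Given the product, the signs on the component are now uniform.

*Mechanisms.* Use the value $1$ to mark failure, and two other elements of $\mathcal X$ to encode signs. Nodes outside $\mathcal V_S$ output $0$ unless they are forced. A node of $\mathcal V_S$ fails if one of its parents in $\mathcal V_S$ equals $1$, or if one of its parents outside $\mathcal V_S$ differs from $1$. In the soft model, it also fails if its membership in the played action differs from its membership in $S$.

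Each node of $\mathcal V_S\setminus\{Y\}$ selects one child in $\mathcal V_S$. A node that does not fail multiplies $Z_v$ by the signs of the parents that selected it. Nodes other than $Y$ output the encoded result, or $1$ on failure. Node $Y$ outputs $1$ for a positive result, $0$ for a negative one, and a fair bit on failure.

In the hard model, failure reaches $Y$ unless the played action avoids $\mathcal V_S$ and contains $Pa(\mathcal V_S)\setminus\mathcal V_S$. These conditions say exactly that it is equivalent to $S$. The same conclusion is immediate in the soft model. Without failure, $Y=(1+\prod_vZ_v)/2$. This proves (a).

All node values are functions of the action, the signs $Z_v$ and a fair bit. So masking gives (b). □

**Lemma F.2.** For nonempty $G\subset[M]$, put $n=n_{S,r}(G)$ and $w=n/T$. There is a hash with $\epsilon\ge c_\kappa/\sqrt n$, where $c_\kappa=(30\kappa)^{-\kappa^2/2}$, and

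$$\sum_\alpha\min\{M_\alpha,w\}\ge\frac{|G|}{4(1+\log_2M)^\kappa},$$

where $M_\alpha$ is the number of agents in $[M]$ with signature $\alpha$.

*Proof.* For $m\in G$, let $n_i(m)$ count the agents of $G$ that agree with $m$ on $v_0,\dots,v_i$. By pigeonhole, there are powers of two $a_0\ge\dots\ge a_h$ and a set $G'\subset G$ such that

$$|G'|\ge|G|/(1+\log_2M)^\kappa,\qquad a_i\le n_i(m)<2a_i\quad\text{for all }m\in G'\text{ and all }i.$$

Put $t_i=\max\{a_i,w\}$. Since $a_h\le c_\infty(G)\le w$, we have $t_h=w$. Choose an odd $R_i$ between $8\kappa t_{i-1}/t_i$ and $10\kappa t_{i-1}/t_i$.

*Amplitude.* Let $i(j)$ be the last index with $d_{i(j)}\le j$. Then $a_{i(j)}\le c_j(G)$. Let $J$ be the number of indices $j$ with $c_j(G)>w$. Telescoping gives

$$\prod_{i=1}^h\Big(\frac{t_{i-1}}{t_i}\Big)^{d_i}=\prod_{j\ge0}\frac{t_{i(j)}}{w}\le\prod_{j<J}\frac{Tc_j(G)}{n}\le n.$$

The last step is the definition of $n$, or $n\ge1$ if $J=0$. Hence $\epsilon\ge c_\kappa/\sqrt n$.

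*Collisions.* Choose the maps $\psi_i$ uniformly at random. Let $i^*$ be the first index with $a_{i^*}\le w$, and fix $m\in G'$. Fewer than $2w$ agents of $G$ agree with $m$ on $v_0,\dots,v_{i^*}$. Any other agent of $G'$ with the signature of $m$ first differs from $m$ at some $v_i$ with $1\le i\le i^*$, and collides with $m$ under $\psi_i$.

- Let $i<i^*$. The agents of $G'$ that agree with $m$ before $v_i$ have fewer than $2a_{i-1}/a_i$ labels at $v_i$, since each label accounts for at least $a_i$ agents of $G$. A collision occurs with probability at most $2a_{i-1}/(a_iR_i)\le1/(4\kappa)$.
- Let $i=i^*\ge1$. The expected number of colliding agents is at most $2a_{i-1}/R_i\le w/(4\kappa)$. The number exceeds $w$ with probability at most $1/(4\kappa)$.

So with probability at least $3/4$, at most $3w$ agents of $G'$ have the signature of $m$. Fix maps for which this holds for at least $3|G'|/4$ agents. Signature $\alpha$ contains at most $3\min\{M_\alpha,w\}$ of these agents, and the claim follows. □

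**Proof of Theorem 4.4.** Take $S,r,G$ attaining $\Phi$, and the hash of Lemma F.2. For each signature that occurs, draw an independent uniform sign $\omega_\alpha$, and set

$$\nu(\alpha)=\omega_\alpha\delta_\alpha,\qquad\delta_\alpha=\min\Big\{\epsilon,\ \frac1{4\sqrt{TM_\alpha}}\Big\}.$$

Set $\nu=0$ elsewhere. By Lemma F.1(b), we may give the learner all $MT$ simulating signs in advance. Only $TM_\alpha$ of them depend on $\omega_\alpha$.

For $\delta\le1/4$, the KL divergence between signs of means $\delta$ and $-\delta$ is $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. The two laws of the data given $\omega_\alpha$ thus have divergence at most $3/16$. By Pinsker's inequality, every guess of $\omega_\alpha$ is wrong with probability at least $1/3$.

An agent with signature $\alpha$ makes such a guess whenever it decides whether to play an action equivalent to $S$. A wrong guess costs $\delta_\alpha/2$. Using $\sqrt{M_\alpha}\ge\min\{M_\alpha,w\}/\sqrt w$, we obtain

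$$R^*\ge\frac16\sum_\alpha TM_\alpha\delta_\alpha\ge\frac{\min\{c_\kappa,1/4\}}{6}\,\frac{T}{\sqrt n}\sum_\alpha\min\{M_\alpha,w\}.$$

By Lemma F.2, this is at least a constant times $\Phi/(1+\log_2M)^\kappa$.

Finally, take all $R_i=1$, so that $\epsilon\ge3^{-\kappa^2}$. Let $\nu\equiv\epsilon$ or $\nu\equiv-\epsilon$ with equal probability. The first round alone then costs $M\epsilon/4$. Averaging the two lower bounds proves the theorem. □

**Proof of Proposition 4.6.** Take $r$ in the given component and take injective maps $\psi_i$. Then $m$ has a unique signature. Apply Lemma F.1 with $\nu=\pm\epsilon$ on that signature and $\nu=0$ elsewhere. □

## G EVALUATING THE SHARING INDEX

**Proposition 4.3.** Let $C$ range over the classes of agents with identical labels on the confounded component of $r$. Since $n_{S,r}(G)\ge Tc_\infty(G)$ and $|G|/\sqrt{c_\infty(G)}\le\sum_C\sqrt{|C|}$, we have $\Phi\le\Phi_0$.

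At most $\kappa-1$ of the ratios $c_j(G)/c_\infty(G)$ exceed $1$, and each is at most $M$. Without confounders, none exceeds $1$. Under either hypothesis their product is at most $T$, which gives $n_{S,r}(G)=Tc_\infty(G)$.

Let $G$ be the union of the classes whose sizes lie in one dyadic interval. Then $|G|/\sqrt{c_\infty(G)}\ge\sum_{C\subset G}\sqrt{|C|/2}$. Choose the best of the at most $1+\log_2M$ intervals. □

**Proposition 5.1.** The roots $X_0$ and $Y$ contribute only $\sqrt{MT}$, which every root attains. For the other roots, $c_j(G)\ge|G|K^{-|B_j|}$. Hence

$$T|G|\Big(\prod_{j<J}Tc_j(G)\Big)^{-\frac1{2J+2}}\le(T|G|)^{\frac{J+2}{2J+2}}\,K^{\frac{|B_0|+\dots+|B_{J-1}|}{2J+2}}.$$

The right side increases with $|G|$, and equality holds at $G=[M]$. Substitute $M=K^L$ and $\sum_{j<J}(L-|B_j|)=\tau_J(r)$. □

**Corollary 5.2.** The center of the chain has the largest balls, so it attains the maximum in Proposition 5.1. For $G=[M]$, we have $Tc_j=TK^{2(h-j)}$ when $j\le h$, and $Tc_j=T$ afterwards.

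The term $J=h$ in Definition 2.2 is $n=T^{h/(h+1)}K^h$. In the stated range, $T\le n\le TK$. So $Tc_j\ge n$ for $j<h$, and $Tc_j\le n$ for $j\ge h$. Thus $\prod_{j<J}(Tc_j/n)$ is largest at $J=h$, where it equals $n$. This shows that $n$ is the supremum.

Therefore $\Phi=MT/\sqrt n=MK^{-h/2}T^{(h+2)/(2h+2)}$. This is at least $M$ because $T\ge K^{h^2}$, and Theorems 4.1 and 4.4 give the result. □
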